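# Near-Optimal Generalization from Observed to Unobserved Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Krupka and Tishby (2008) showed that a clustering carries about as much information on unobserved features as on a random sample of observed ones. For $k$ clusters, features with $s$ values and accuracy $\varepsilon$, their theorem requires on the order of $sk(\log k)^3/\varepsilon^3$ observed features. We prove that $O\big(\frac{s}{\log s}\cdot\frac{\log k}{\varepsilon^2}\big)$ features suffice, under the same assumptions and for any number of instances. For every fixed $s$ this is optimal up to a constant factor. More generally, the bound holds with $h$ in place of $\log k$ for all hard or soft clusterings that retain at most $h$ nats about the instance. In this form we show that it is optimal in all three parameters, up to a factor $s^{o(1)}$. The upper bound comes from chaining entropy estimators over sample sizes, and the lower bound from local decoding of polynomials.

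**Keywords:** clustering, unobserved features, sample complexity, entropy estimation, information bottleneck

## 1. Introduction

A grouping of objects is useful when it tells us something that we have not yet measured. For example, viewers who are grouped by their past ratings should also agree about films that have not been released. Krupka and Tishby (2005, 2008) turned this requirement into a learning problem. In their model the $m$ instances are fixed, and the training sample consists of $n$ *features*, drawn independently from an unknown distribution. A clustering is scored by $I_{ob}$, its mean mutual information with the sampled features. The target is $I_{un}$, its expected mutual information with a fresh feature.

Their main theorem bounds the gap between these quantities without reference to $m$. If every feature takes at most $s$ values, then

$$\Pr\Big\{\sup_{\mathbf t:[m]\to[k]}|I_{ob}-I_{un}|>\varepsilon\Big\}\le\frac{8\log k}{\varepsilon}\exp\Big(-\frac{n\varepsilon^2}{8(\log k)^2}+\frac{4sk\log k}{\varepsilon}\Big).\tag{1}$$

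This is informative only when $n>32sk(\log k)^3/\varepsilon^3$. To our knowledge, no better bound that is independent of $m$ has been published. Is the cube-root rate real? Does each additional cluster require additional features? What is the price of a large alphabet?

We address these questions with an upper and a lower bound. The upper bound is $O\big(\sqrt{s\log k/(n\log s)}\big)$. It has the square-root rate, reduces the dependence on $k$ exponentially, and requires a number of features that is sublinear in $s$. In fact, the clustering enters only through the information $h$ that it retains about the instance, which is the complexity measure of the information bottleneck (Tishby et al., 1999). The lower bound shows that none of the exponents of $s$, $h$ and $n$ can be improved. Table 1 compares the results.

| Clusterings | Krupka and Tishby (2008) | New upper bound | New lower bound |
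|---|---|---|---|
| $k$ clusters, $s$ fixed | $(k/n)^{1/3}\log k$ | $\sqrt{\log k/n}$ | $\sqrt{\log k/n}$ |
| $k$ clusters | $(sk/n)^{1/3}\log k$ | $\sqrt{s\log k/(n\log s)}$ | $\sqrt{s^{1-o(1)}\log k/n}$, if $\log k\ge\Gamma(s)$ |
| Information at most $h$, $h\ge\log2$ | none | $\sqrt{sh/(n\log s)}$ | $\sqrt{s^{1-o(1)}h/n}$ |

Table 1: The worst-case gap $|I_{ob}-I_{un}|$ at constant confidence, up to constant factors. The function $\Gamma(s)=s^{o(1)}$ and the range of $n$ in the lower bounds are given in Theorem 8.

Section 2 presents the upper bound and Section 3 the lower bounds. Earlier work and the origins of our tools are described in Section 4, and open questions in Section 5. The longer proofs are in Appendix A, and Appendix B lists the notation.

## 2. Feature Generalization of Information

Feature $q$ assigns a value $x_q[j]\in[s]$ to each instance $j\in[m]$, where $s\ge2$. The observed indices $q_1,\dots,q_n$ are independent draws from a discrete distribution $\mathcal D$. Let $Z$ be uniform on $[m]$. A *clustering* is a finite-valued random variable $T$, specified by its conditional distribution given $Z$. It is *hard* if $T=\mathbf t(Z)$ for some function $\mathbf t$. Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

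**Definition 1** *The **observed** and **unobserved information** of $T$ are*

$$I_{ob}(T)=\frac1n\sum_{i=1}^nI(T;x_{q_i}[Z]),\qquad I_{un}(T)=\mathbf E_{q\sim\mathcal D}\,I(T;x_q[Z]).$$

*For $h>0$, let $\mathcal T_h$ be the set of all clusterings with $I(T;Z)\le h$.*

Every clustering with at most $k$ labels belongs to $\mathcal T_{\log k}$. For a hard clustering, $I(T;Z)=H(T)$.

The proof of (1) subsamples enough instances to estimate a whole $k\times s$ contingency table, and then counts the clusterings of the subsample. We sample inside one cluster at a time. A draw from a cluster costs, on average, $I(T;Z)$ in relative entropy with respect to a uniform draw. Hence any quantity that can be estimated from a few such draws should generalize. The next definition and lemma make this precise.

**Definition 2** *An **estimator with mean sample size $N$** consists of a discrete random variable $\xi$, a size $\nu(\xi)$ with $\mathbf E\nu(\xi)=N$, and a real function $f(\xi,X_1,\dots,X_{\nu(\xi)})$. We write $\mathbf E_p$ for expectation when the $X_l$ are i.i.d. from $p$ and independent of $\xi$. A function $F$ of distributions on $[s]$ is **$(N,v)$-estimable** if some such estimator satisfies $\mathbf E_pf=F(p)$ and $\mathbf E_pf^2\le v^2$ for every $p$.*

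Fix $q_1,\dots,q_n$, and let $p_{i,r}$ be the distribution of $x_{q_i}[Z]$ given $T=r$. For independent uniform signs $\sigma_i$ and bounded $F$, put

$$\mathcal R(F)=\mathbf E_\sigma\sup_{T\in\mathcal T_h}\frac1n\sum_{i=1}^n\sigma_i\sum_r\Pr(T=r)F(p_{i,r}).$$

The functional $\mathcal R$ is subadditive and positively homogeneous. It is at most $\sup|F|$, and it does not change when a constant is added to $F$.

**Lemma 3** *If $F$ is $(N,v)$-estimable, then $\mathcal R(F)\le v\sqrt{2Nh/n}$.*

**Proof** For a distribution $\rho$ on $[m]$, let $M_\rho$ be the law of $\omega=(\xi,Z_1,\dots,Z_{\nu(\xi)})$, where the $Z_l$ are i.i.d. from $\rho$. Let $\pi$ be uniform on $[m]$. Then $\mathrm{KL}(M_\rho\|M_\pi)=N\,\mathrm{KL}(\rho\|\pi)$.

Put $f_i(\omega)=f(\xi,x_{q_i}[Z_1],\dots,x_{q_i}[Z_{\nu(\xi)}])$. For $\eta>0$, define

$$U=\eta\sum_i\sigma_if_i-\frac{\eta^2}2\sum_if_i^2,\qquad\Xi(\sigma)=\mathbf E_{M_\pi}e^U.$$

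Since $\cosh y\le e^{y^2/2}$, we have $\mathbf E_\sigma\Xi\le1$, and hence $\mathbf E_\sigma\log\Xi\le0$.

Let $\rho_r$ be the distribution of $Z$ given $T=r$. Apply the change of measure inequality $\mathbf E_MU\le\mathrm{KL}(M\|M_\pi)+\log\mathbf E_{M_\pi}e^U$ to $M=M_{\rho_r}$. This gives

$$\eta\sum_i\sigma_iF(p_{i,r})\le N\,\mathrm{KL}(\rho_r\|\pi)+\frac{\eta^2nv^2}2+\log\Xi(\sigma).$$

Average over $r$, using $\sum_r\Pr(T=r)\,\mathrm{KL}(\rho_r\|\pi)=I(T;Z)\le h$. The resulting bound does not depend on $T$, so $\mathcal R(F)\le Nh/(\eta n)+\eta v^2/2$. Minimizing over $\eta$ proves the lemma. ■

We need to bound $\mathcal R(H)$, where $H$ is the entropy. Replacing $H$ by the mean of a single estimator leaves a bias, and balancing that bias against Lemma 3 loses the square-root rate. We instead decompose $H$ *exactly* into estimable terms whose costs $v\sqrt N$ are summable.

**Theorem 4 (Information Generalization)** *Let $\kappa_s=\min\{64s,\ Cs/\log s\}$, for a suitable universal constant $C$. For every data set, every $\mathcal D$, and all $n\ge1$, $h>0$ and $0<\delta<1$, with probability at least $1-\delta$,*

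$$\sup_{T\in\mathcal T_h}|I_{ob}(T)-I_{un}(T)|\le\sqrt{\frac{\kappa_sh}{n}}+\min\{h,\log s\}\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{2}$$

*In particular, (2) holds with $h=\log k$ for all partitions into $k$ clusters.*

Appendix A.1 contains the proof. For $k$ clusters, the gap is therefore at most $\varepsilon$ with

$$n=O\Big(\frac{s\log k}{\varepsilon^2\log s}+\frac{(\log\min\{k,s\})^2\log(2/\delta)}{\varepsilon^2}\Big)$$

observed features. For constant $\delta$ the first term dominates. At fixed $s$ and $\varepsilon$, the number of clusters may now be exponential in $n$, whereas (1) requires it to be sublinear.

The improvement carries over to *IobMax*, the algorithm of Krupka and Tishby that maximizes $I_{ob}$ over partitions into $k$ clusters. Let $I^*_{un,k}$ be the largest value of $I_{un}$ over these partitions.

**Theorem 5 (Achievability)** *Let $\varepsilon$ be the right side of (2) with $h=\log k$. With probability at least $1-\delta$, the output $\hat T$ of IobMax satisfies $I_{un}(\hat T)\ge I^*_{un,k}-2\varepsilon$.*

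**Proof** Let $T^*$ attain $I^*_{un,k}$. When (2) holds,
$$I_{un}(\hat T)\ge I_{ob}(\hat T)-\varepsilon\ge I_{ob}(T^*)-\varepsilon\ge I_{un}(T^*)-2\varepsilon.\qquad■$$

## 3. Limits of Feature Generalization

Overfitting occurs when a clustering can choose freely the features on which it is more informative.

**Definition 6** *Clusterings $T_\theta$, indexed by $\theta\in\{0,1\}^V$, **shatter** the features $x_1,\dots,x_V$ with **margin** $\beta>0$ if, for some number $\alpha$,*

$$I(T_\theta;x_j[Z])=\alpha-\beta\theta_j\quad\text{for all }\theta\text{ and }j.$$

**Lemma 7** *Given such features, let $\mathcal D$ assign probability $1/(2V)$ to each of them and probability $1/2$ to a constant feature. For every $n\ge V$, with probability at least $1/28$,*

$$\max_\theta|I_{ob}(T_\theta)-I_{un}(T_\theta)|\ge\frac\beta{22}\sqrt{\frac Vn}.$$

**Proof** Let $Y_j$ be the number of times that feature $j$ is drawn, minus $n/(2V)$, and let $S=\sum_j|Y_j|$. Then

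$$I_{ob}(T_\theta)-I_{un}(T_\theta)=\frac1n\sum_jY_j(\alpha-\beta\theta_j).$$

Take $\theta$ to be the indicator of $\{j:Y_j>0\}$, and then its complement. The two values differ by $\beta S/n$, so one of them has absolute value at least $\beta S/(2n)$.

Each $Y_j$ is a centered binomial variable with variance $u\ge n/(4V)\ge1/4$, and $\mathbf EY_j^4\le u+3u^2\le7u^2$. Hölder's inequality gives $\mathbf E|Y_j|\ge u^{3/2}/(\mathbf EY_j^4)^{1/2}\ge\sqrt{u/7}$. Thus $\mathbf ES\ge V\sqrt{u/7}$, while $\mathbf ES^2\le V^2u$. By the Paley–Zygmund inequality, with probability at least $1/28$ we have $S\ge\frac12\mathbf ES\ge\frac12\sqrt{nV/28}$. Finally, $4\sqrt{28}<22$. ■

Krupka and Tishby assume that an index is unlikely to be drawn twice. To meet this convention, list each feature under many indices. This changes neither $I_{un}$ nor the distribution of $I_{ob}$.

### 3.1 Toy Examples

**Example 1** *Let the instances be the points $z\in\{0,1\}^V$, with $V=\lfloor\log_2k\rfloor$, and let $x_j[z]=z_j$. The clusterings $\mathbf t_\theta(z)=(z_j:\theta_j=0)$ have at most $k$ clusters. They shatter these binary features with $\alpha=\beta=\log2$.*

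**Example 2** *Let the instances be the points $(z_0,\dots,z_V)\in\{0,1\}^{V+1}$, with $V=\lfloor\log_2s\rfloor$. For $1\le j\le V$, let $x_j[z]$ be $z$ with coordinate $j$ deleted. The partitions $\mathbf t_\theta(z)=z_0+\sum_j\theta_jz_j \bmod 2$ shatter these features with $\alpha=\beta=\log2$. Some dependence on $s$ is thus necessary even for two clusters.*

### 3.2 Near-Optimality of the Generalization Theorem

Example 2 might suggest that the true dependence on $s$ is logarithmic. The next theorem shows that it is almost linear, and that it multiplies the dependence on $h$.

**Theorem 8 (Lower Bound)** *There is a function $\Gamma(s)$, with $\Gamma(s)=s^{O(1/\log\log s)}$ as $s\to\infty$, for which the following statements hold.*

*(a) For every $k\ge2$ there are a binary data set and a distribution $\mathcal D$ such that, for each $n\ge\log_2k$, with probability at least $1/28$ some partition into at most $k$ clusters satisfies*

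$$|I_{ob}-I_{un}|\ge\frac{\log2}{22}\sqrt{\frac{\lfloor\log_2k\rfloor}{n}}.$$

*(b) For every $s\ge2$ and $h\ge\log2$ there are a data set with alphabet size at most $s$ and a distribution $\mathcal D$ such that, for each $n\ge sh$, with probability at least $1/28$ some hard clustering in $\mathcal T_h$ satisfies*

$$|I_{ob}-I_{un}|\ge\frac1{\Gamma(s)}\sqrt{\frac{sh}n}.$$

*If $h\ge\Gamma(s)$, this clustering can be taken to have at most $e^h$ clusters.*

Part (a) follows from Example 1 and Lemma 7. Part (b) is proved in Appendix A.2.

For bounded alphabets, no other algorithm improves on the rate of IobMax.

**Theorem 9** *Let $k=2^B$ and $n\ge B$, where $B$ is a positive integer. There is a binary data set such that every algorithm that outputs at most $k$ clusters has, for some $\mathcal D$,*

$$I^*_{un,k}-\mathbf E\,I_{un}(\hat T)\ge\tfrac1{15}\sqrt{B/n}.$$

The proof, by Assouad's method, is in Appendix A.3.

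## 4. Related Work

The model, IobMax and the idea of subsampling instances to remove the dependence on $m$ are due to Krupka and Tishby (2005, 2008). Our Theorems 4 and 5 strengthen Theorems 3 and 6 of their 2008 paper. Generalization has since been studied for the information bottleneck (Shamir et al., 2010), information $k$-means (Appert and Catoni, 2021) and clustering with growing feature sets (Zhang and Hou, 2026). In these works the random sample consists of instances, so they bound a different quantity.

Lemma 3 is a variant of the Rademacher bound for relative entropy balls (Kakade et al., 2008). Germain et al. (2006) handled nonlinear losses in PAC-Bayesian analysis by expanding them in power series and using product posteriors. Our bound $\kappa_s\le64s$ applies that idea within each cluster, with the entropy series used by Zhang (2012). Audibert and Bousquet (2007) and Appert and Catoni (2021) combined PAC-Bayesian arguments with chaining. Our chain runs over the sample size of an estimator.

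The quantity $s/\log s$ is the sample complexity of estimating a single entropy to constant accuracy (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Our chain also needs error bounds below this sample size, so we analyze an explicit family of estimators. They modify the digamma estimator (see Grassberger, 2003) by Laguerre polynomials. Laguerre and Bessel functions play a similar role in the work of Orlitsky et al. (2016) on unseen species.

Briët et al. (2017) showed that locally decodable codes yield distributions over functions whose empirical means converge slowly in the uniform norm. Theorem 8(b) follows this principle, while the sampling argument in Lemma 3 resembles the bound of Katz and Trevisan (2000) for such codes. Decoding a polynomial from its derivatives along a line comes from private information retrieval (Woodruff and Yekhanin, 2005; see also Beimel and Ishai, 2001) and multiplicity codes (Kopparty et al., 2014). Our contribution here is to realize the decoder as the mutual information between two partitions.

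## 5. Discussion

The number of features needed for uniform generalization is essentially the alphabet size times the information retained by the clustering, divided by $\varepsilon^2$. The number of cluster labels matters only because it limits that information. This gives the compression term of the information bottleneck a statistical role even when the instances are completely known: it controls overfitting to the choice of relevance variables.

### 5.1 Further Research

Our results leave three questions open. First, Theorems 4 and 8(b) differ by a factor $s^{O(1/\log\log s)}$, and we do not know whether $s/\log s$ is the exact order. Second, when the constraint is on the number of clusters, our almost linear lower bound requires $\log k\ge\Gamma(s)$. We have not determined the dependence on $s$ for small $k$, such as $k=2$. Third, Theorem 8(b) concerns uniform convergence. It does not exclude a particular algorithm that needs fewer features when $s$ is large.

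## Appendix A. Proofs

We use the symmetrization, bounded differences and Pinsker inequalities in their standard forms. We also use the Poisson Poincaré inequality: if $K$ is Poisson with mean $\lambda$, then

$$\operatorname{Var}g(K)\le\lambda\,\mathbf E\big(g(K+1)-g(K)\big)^2.\tag{3}$$

See Boucheron et al. (2013) for these facts. Auxiliary symbols are local to each subsection.

### A.1 Proof of Theorem 4

We first construct the estimators. Sums over symbols $a$ are restricted to $p_a>0$.

**Lemma 10** *Let $w_0=1$ and $|w_j|\le A$ for all $j\ge0$. Put $W(y)=e^{-y}\sum_jw_jy^j/j!$, and suppose that $\psi(\lambda)=\int_\lambda^\infty W(y)\,dy/y$ converges for $\lambda>0$. For every $N\ge1$ there is an estimator $\hat H$ with mean sample size $N$ such that, for all $p$,*

$$\mathbf E_p\hat H=H(p)-\sum_ap_a\psi(Np_a),\qquad\operatorname{Var}_p\hat H\le\frac{4A^2(2+\log(1+N))^2}{N}.$$

**Proof** Let $c(K)=\sum_{j=1}^K(1-w_j)/j$. Let $g(0)=0$, and $g(K)=Kc(K-1)$ for $K\ge1$. If $K$ is Poisson with mean $\lambda$, then $\mathbf Eg(K)=\lambda\,\mathbf Ec(K)$. Termwise differentiation gives

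$$\frac d{d\lambda}\mathbf Ec(K)=\mathbf E\frac{1-w_{K+1}}{K+1}=\frac{1-W(\lambda)}\lambda,$$

where the last step uses $w_0=1$. Hence $\mathbf Ec(K)=\log\lambda+\psi(\lambda)+c_0$, with $c_0$ depending only on $w$.

Take a sample whose size is Poisson with mean $N$. Its symbol counts $K_a$ are independent Poisson variables with means $Np_a$. Therefore

$$\hat H=\log N+c_0-\frac1N\sum_ag(K_a)$$

has the stated mean.

Next, $g(K+1)-g(K)=c(K)+1-w_K$ has absolute value at most $2A(2+\log(1+K))$. The function $(2+\log(1+y))^2$ is increasing and concave for $y\ge0$. By (3) and Jensen's inequality,

$$\operatorname{Var}g(K_a)\le4A^2Np_a(2+\log(1+N))^2.$$

Summing over $a$ and dividing by $N^2$ bounds the variance. □

**Lemma 11** *Let $N_*=2s/\log s$. For $1\le N\le2s^2$ there is an estimator $\hat H$ with mean sample size $N$ such that, for all distributions $p$ on $[s]$,*

$$\sqrt{N\,\mathbf E_p(\hat H-H(p))^2}\le C\sqrt{N_*}\,\min\Big\{\frac N{N_*},\frac{N_*}N\Big\}^{1/4}+Cs^{1/4}\log s.\tag{4}$$

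**Proof** We use classical properties of the Laguerre polynomials $L_j$ and the Bessel functions $J_0,J_1$ (Abramowitz and Stegun, 1965, Chapters 9 and 22). For positive arguments,

$$L_0=1,\qquad|L_j(\tau)|\le e^{\tau/2},\qquad e^{-y}\sum_jL_j(\tau)\frac{y^j}{j!}=J_0(2\sqrt{\tau y}),$$

$$|J_0(x)|\le1,\qquad(xJ_1(x))'=xJ_0(x),\qquad|J_1(x)|\le Cx^{-1/2}.$$

Apply Lemma 10 with $w_j=L_j(\tau)$, $\tau=\frac12\log s$ and $A=s^{1/4}$. The variance contributes the last term of (4).

For the bias, we have $\psi(\lambda)=\Psi(\tau\lambda)$, where integration by parts gives

$$\Psi(u)=2\int_{2\sqrt u}^\infty\frac{J_0(x)}x\,dx=-\frac{J_1(2\sqrt u)}{\sqrt u}+4\int_{2\sqrt u}^\infty\frac{J_1(x)}{x^2}\,dx.$$

Thus the integral converges, and $|\Psi(u)|\le Cu^{-3/4}$ for all $u>0$. For $u\le1$ we also have $|\Psi(u)|\le|\Psi(1)|+\log(1/u)\le Cu^{-1/4}$. It follows that $|\Psi(u)|\le Cu^{-\gamma}$ for all $u>0$, both for $\gamma=1/4$ and for $\gamma=3/4$. By concavity, $\sum_ap_a^{1-\gamma}\le s^\gamma$. The absolute bias is therefore at most

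$$C(\tau N)^{-\gamma}\sum_ap_a^{1-\gamma}\le C(N_*/N)^\gamma.$$

Multiplying by $\sqrt N$ and taking the better value of $\gamma$ gives the first term of (4). □

**Theorem 4, proof outline.** Symmetrization reduces the theorem to a bound on $\mathcal R(H)$. A power series gives the explicit bound. For the sharper one, we telescope the estimators of Lemma 11 over sample sizes $1,2,4,\dots$ up to about $s^2$. Their main costs decay geometrically on both sides of $N_*$. The remaining bias is an integral of estimable functions, so Lemma 3 applies to it as well.

**Theorem 4, detailed proof.**

*Step 1: reduction.* Write $I(T;x_q[Z])=H(x_q[Z])-H(x_q[Z]\mid T)$. The first term does not depend on $T$, so it contributes nothing to a Rademacher average. For either sign, symmetrization gives

$$\mathbf E\sup_{T\in\mathcal T_h}\pm\big(I_{ob}(T)-I_{un}(T)\big)\le2\,\mathbf E\,\mathcal R(H).$$

For $T\in\mathcal T_h$ we have $0\le I(T;x_q[Z])\le b$, where $b=\min\{h,\log s\}$. Changing one $q_i$ therefore changes each supremum by at most $b/n$. By the bounded differences inequality, each exceeds its mean by more than $b\sqrt{\log(2/\delta)/(2n)}$ with probability at most $\delta/2$. It remains to prove, for arbitrary $q_1,\dots,q_n$, that

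$$\mathcal R(H)\le4\sqrt{\frac{sh}n}\qquad\text{and}\qquad\mathcal R(H)\le C\sqrt{\frac{sh}{n\log s}}.\tag{5}$$

*Step 2: the explicit bound.* Let $\Phi$ denote the number of symbols that occur exactly once in a sample. Expanding the logarithm gives

$$H=\sum_{j\ge1}\frac{G_j}j,\qquad G_j(p)=\sum_ap_a(1-p_a)^j.$$

For a sample of size $j+1$, the statistic $\Phi/(j+1)$ has mean $G_j(p)$ and lies in $[0,u_j]$, where $u_j=\min\{1,s/j\}$. In particular, the series converges uniformly. The function $G_j-u_j/2$ is $(j+1,u_j/2)$-estimable. Since $j+1\le2j$, Lemma 3 gives $\mathcal R(G_j)\le u_j\sqrt{jh/n}$. Hence

$$\mathcal R(H)\le\sqrt{\frac hn}\sum_{j\ge1}\frac{u_j}{\sqrt j}\le\sqrt{\frac hn}\int_0^\infty\min\{y^{-1/2},sy^{-3/2}\}\,dy=4\sqrt{\frac{sh}n}.$$

*Step 3: the chain.* Put $N_j=2^j$, and choose $j_*$ with $s^2\le N_{j_*}<2s^2$. For $0\le j<j_*$, let $\hat H_j$ be the estimator of Lemma 11 with $N=N_j$.

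For $j=j_*$, use Lemma 10 with $N=N_{j_*}$, $A=1$ and $w_1=w_2=\dots=0$. Here $0\le\psi(\lambda)=\int_\lambda^\infty e^{-y}\,dy/y\le1/\lambda$, so the absolute bias is at most $s/N_{j_*}\le N_{j_*}^{-1/2}$. Thus this estimator also satisfies (4).

Define

$$F_j(p)=\mathbf E_p\hat H_j,\qquad e_j=\sup_p\big(\mathbf E_p(\hat H_j-H(p))^2\big)^{1/2}.$$

Then $F_0$ is $(1,\log s+e_0)$-estimable. Run $\hat H_j$ and $\hat H_{j-1}$ on independent samples, with $\xi$ the pair of sample sizes, and subtract. This shows that $F_j-F_{j-1}$ is $(N_j+N_{j-1},\,e_j+e_{j-1})$-estimable. By Lemma 3 and (4),

$$\begin{aligned}\mathcal R(F_{j_*})&\le C\sqrt{\frac hn}\Big(\log s+\sum_{j=0}^{j_*}\sqrt{N_j}\,e_j\Big)\\&\le C\sqrt{\frac hn}\Big(\sqrt{N_*}+s^{1/4}(\log s)^2\Big)\le C\sqrt{\frac{sh}{n\log s}}.\end{aligned}\tag{6}$$

In the second inequality we summed two geometric series and used $j_*=O(\log s)$.

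*Step 4: the remainder.* By the choice of the last estimator,

$$H-F_{j_*}=\int_{N_{j_*}}^\infty\tilde G_y\,\frac{dy}y,\qquad\tilde G_y(p)=\sum_ap_ae^{-yp_a}.$$

For a sample of Poisson size with mean $y$, the statistic $\Phi/y$ has mean $\tilde G_y(p)$ and lies in $[0,s/y]$. So $\tilde G_y$ is $(y,s/y)$-estimable. Bounding the supremum of an integral by the integral of the supremum, we get

$$\mathcal R(H-F_{j_*})\le\sqrt{\frac{2h}n}\int_{s^2}^\infty sy^{-3/2}\,dy=2\sqrt{\frac{2h}n}.$$

Together with (6), this proves the second inequality in (5). ■

### A.2 Proof of Theorem 8(b)

The proof rests on the following construction.

**Lemma 12** *Let $Q\ge2$ be a power of two, let $d\ge0$ and $B\ge1$ be integers, and put $h_0=2Q+4^d\log Q$. There is a data set with $BQ^d$ features, each taking at most $2Q^d$ values, that are shattered with margin at least $e^{-4Q}$ by hard clusterings with at most $e^{Bh_0}$ clusters.*

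**Proof** We encode $\theta$ in polynomials, so that each bit of $\theta$ is a parity of local data along any line through a given point. A feature reveals such a line and one masked bit. The conditional entropy of that bit then depends on the parity.

*Local decoding.* Let $\mathbb F$ be the field with $Q$ elements, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. For a polynomial $P$ in $d$ variables and $z\in\mathbb F^d$, let $\partial P(z)\in\mathbb F^\ell$ list the coefficients of $P(z+Y)$ at the monomials in $Y$ of total degree at most $d$. Here $\ell=\binom{2d}d\le4^d$.

We claim that there are additive maps $A_{v,\lambda}:\mathbb F^\ell\to\mathbb F_2$, for $v\in\mathbb F^d$ and $\lambda\in\mathbb F^*$, such that

$$\sum_{\lambda\in\mathbb F^*}A_{v,\lambda}\big(\partial P(a+\lambda v)\big)=P(a)\tag{7}$$

whenever $\deg P\le d(Q-1)$, $a\in\mathbb F^d$ and $P(a)\in\mathbb F_2$.

To see this, let $f(t)=P(a+tv)$. Substitute $Y=(t-\lambda)v$ in the expansion of $P$ at $a+\lambda v$. This expresses $f\bmod(t-\lambda)^{d+1}$ as a linear function of $\partial P(a+\lambda v)$, and the function depends only on $v$ and $\lambda$. Since $\deg f<(d+1)(Q-1)$, the Chinese remainder theorem expresses $f(0)=P(a)$ as a fixed linear function of these $Q-1$ residues. Composing with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes $1$ gives (7).

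*Instances and features.* Put $R=2(Q-1)$. The instances are all tuples $(\lambda,c,z,y,u)$ with

$$\lambda\in\mathbb F^*,\quad c\in\{0,1\},\quad z\in\mathbb F^d,\quad y=(y_1,\dots,y_B)\in(\mathbb F^\ell)^B,$$

and with $u$ a binary vector of even weight whose $R$ coordinates are indexed by $\mathbb F^*\times\{0,1\}$. For $b\in[B]$ and $a\in\mathbb F^d$, define the feature

$$x_{b,a}[\lambda,c,z,y,u]=\big(v,\ A_{v,\lambda}(y_b)+u_{\lambda,c}\big),\qquad\text{where }v=(z-a)/\lambda.$$

It takes values in $\mathbb F^d\times\mathbb F_2$.

*Clusterings.* Given bits $\theta=(\theta_{b,a})$, let $P_b$ be the polynomial of degree at most $Q-1$ in each variable that satisfies $P_b(a)=\theta_{b,a}$ for all $a$. Define

$$\mathbf t_\theta(\lambda,c,z,y,u)=(u,y'),\qquad y'_b=y_b+c\,\partial P_b(z).$$

There are $2^{R-1}Q^{\ell B}\le e^{Bh_0}$ clusters.

*The information.* Fix $\theta$, $b$ and $a$, and write $T=\mathbf t_\theta(Z)$. The map $(\lambda,c,z,y,u)\mapsto(\lambda,c,v,y',u)$ is a bijection. For a uniform instance, the latter five variables are therefore independent and uniform.

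The second component of $x_{b,a}$ is the coordinate at the random position $(\lambda,c)$ of the vector $w\in\mathbb F_2^R$ defined by

$$w_{\lambda,c}=A_{v,\lambda}(y'_b)+c\,A_{v,\lambda}\big(\partial P_b(a+\lambda v)\big)+u_{\lambda,c}.$$

This vector is a function of $(v,T)$. When we sum its coordinates, the first terms cancel in pairs, the second terms give $\theta_{b,a}$ by (7), and the third terms give zero. Since $u$ is uniform among vectors of even weight and independent of $(v,y')$, the vector $w$ is uniform among vectors of parity $\theta_{b,a}$.

The first component $v$ is independent of $T$. Given $v$, the second component is a uniform bit, because $u_{\lambda,c}$ is. Given $(v,T)$, it equals one with probability $|w|/R$, where $|w|$ is the weight of $w$. Writing $\phi$ for the binary entropy function, we obtain

$$I(T;x_{b,a}[Z])=\log2-\mu_{\theta_{b,a}},\qquad\mu_j=2^{1-R}\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\binom Ri\phi(i/R).$$

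*The margin.* The function $\phi$ is continuous on $[0,1]$ and smooth in the interior, and $R$ is even. By the mean value theorem for finite differences, there is $\zeta\in(0,1)$ with

$$\sum_{i=0}^R(-1)^i\binom Ri\phi(i/R)=R^{-R}\phi^{(R)}(\zeta).$$

By direct differentiation and convexity,

$$-\phi^{(R)}(\zeta)=(R-2)!\,\big(\zeta^{1-R}+(1-\zeta)^{1-R}\big)\ge(R-2)!\,2^R.$$

Using $R!\ge(R/e)^R$ and $R^2\le2e^R$, we conclude that

$$\mu_1-\mu_0\ge\frac{2(R-2)!}{R^R}\ge\frac{2e^{-R}}{R^2}\ge e^{-2R}\ge e^{-4Q}.$$

Definition 6 thus holds with $\alpha=\log2-\mu_0$ and $\beta=\mu_1-\mu_0$. □

**Proof of Theorem 8(b).** Let $Q$ be the smallest power of two with $Q\ge\max\{2,\sqrt{\log s}\}$. Let $d\ge0$ be the largest integer with $2Q^d\le s$, so that $Q^d>s/(2Q)$. With $h_0\ge4$ as in Lemma 12, set

$$\Gamma(s)=220\,e^{4Q}h_0\sqrt{Qh_0}.$$

Then $\Gamma(s)\ge h_0$ and $\log\Gamma(s)=O(Q+d)=O(\log s/\log\log s)$.

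*Case $h\ge h_0$.* Apply Lemma 12 with $B=\lfloor h/h_0\rfloor\ge h/(2h_0)$. The clusterings have at most $e^h$ clusters, so they belong to $\mathcal T_h$.

*Case $\log2\le h<h_0$.* Apply Lemma 12 with $B=1$, and take $M=\lceil4h_0\rceil$ identical copies of the set of instances. Note that $16\le M\le5h_0$. Cluster the first copy by $\mathbf t_\theta$, and put all other copies into one additional cluster. The copy index is independent of every feature, so each mutual information is divided by exactly $M$. The new clustering belongs to $\mathcal T_h$, since its entropy is at most

$$\phi(1/M)+h_0/M\le\phi(1/16)+1/4<\log2.$$

In both cases we have shattered $V=BQ^d$ features with a margin $\beta$, where

$$\frac{sh}{4Qh_0}\le V\le sh,\qquad\beta\ge\frac{e^{-4Q}}{5h_0}.$$

For $n\ge sh$, Lemma 7 now gives a gap of at least $\Gamma(s)^{-1}\sqrt{sh/n}$ with probability at least $1/28$. If $h\ge\Gamma(s)$, we are in the first case, which proves the claim about the number of clusters. ■

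### A.3 Proof of Theorem 9

Let the instances be the points of $\{0,1\}^{2B}$, and let the features be the coordinates, indexed by $(j,+)$ and $(j,-)$ for $j\in[B]$. Put $\gamma=\sqrt{B/(6n)}$. For $\theta\in\{-1,1\}^B$, let $\mathcal D_\theta$ give probability $(1\pm\gamma\theta_j)/(2B)$ to feature $(j,\pm)$. Clustering by the $B$ more likely coordinates shows that $I^*_{un,k}\ge\frac{1+\gamma}2\log2$.

For the output $\hat T$ of the algorithm, let $u_j^\pm=I(\hat T;x_{j,\pm}[Z])/\log2\in[0,1]$. The coordinates of $Z$ are independent, so $\sum_j(u_j^++u_j^-)\le I(\hat T;Z)/\log2\le B$. Hence

$$\frac{I_{un}(\hat T)}{\log2}\le\frac12+\frac\gamma{2B}\sum_j\theta_j(u_j^+-u_j^-).$$

If two values of $\theta$ differ in one coordinate, the relative entropy between their sample distributions is

$$\frac{n\gamma}B\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}B=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\theta$, it follows that $\mathbf E\,\theta_j(u_j^+-u_j^-)\le1/2$ for every $j$. The expected shortfall, averaged over $\theta$, is therefore at least $\frac\gamma4\log2\ge\frac1{15}\sqrt{B/n}$. Some $\theta$ attains at least this average. ■

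## Appendix B. Notation Table

| Notation | Meaning |
|---|---|
| $m,\ n,\ k,\ s$ | Numbers of instances, observed features, clusters and feature values |
| $\mathcal D$ | Distribution from which features are drawn |
| $Z,\ T$ | A uniform instance and its cluster label |
| $I_{ob},\ I_{un}$ | Observed and unobserved information (Definition 1) |
| $\mathcal T_h$ | Clusterings with $I(T;Z)\le h$ |
| $I^*_{un,k}$ | Best unobserved information with $k$ clusters |
| $N$ | Mean sample size of an estimator (Definition 2) |
| $\mathcal R(F)$ | Rademacher average of the within-cluster values of $F$ |
| $\kappa_s$ | $\min\{64s,\ Cs/\log s\}$ |
| $V,\ \beta$ | Number of shattered features and their margin (Definition 6) |
| $\Gamma(s)$ | The factor $s^{O(1/\log\log s)}$ in Theorem 8 |

## References

M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. Dover, 1965.

G. Appert and O. Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.

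J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

A. Beimel and Y. Ishai. Information-theoretic private information retrieval: A unified construction. In *ICALP*, 2001.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. In *ITCS*, 2017.

P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. A PAC-Bayes risk bound for general loss functions. In *NIPS*, 2006.

P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2015.

S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS*, 2008.

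J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

S. Kopparty, S. Saraf, and S. Yekhanin. High-rate codes with sublinear-time decoding. *Journal of the ACM*, 61, 2014.

E. Krupka and N. Tishby. Generalization in clustering with unobserved features. In *NIPS*, 2005.

E. Krupka and N. Tishby. Generalization from observed to unobserved features by clustering. *Journal of Machine Learning Research*, 9:339–370, 2008.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 2016.

O. Shamir, S. Sabato, and N. Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411, 2010.

N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. In *Allerton Conference*, 1999.

G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

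D. Woodruff and S. Yekhanin. A geometric approach to information-theoretic private information retrieval. In *IEEE Conference on Computational Complexity*, 2005.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

J. Zhang and C. Hou. Feature incremental clustering with generalization bounds. arXiv:2603.21590, 2026.

Z. Zhang. Entropy estimation in Turing's perspective. *Neural Computation*, 24, 2012.
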